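# THE EXACT WORST-CASE ERROR OF STABLE SOLUTIONS IN MULTILEVEL BOTTLENECK ASSIGNMENT ON COMPLETE GRAPHS, AND THE COST OF SORTING THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Multilevel Bottleneck Assignment Problem* (MBA) is considered with n drivers, m levels, complete graphs between the levels, and nonnegative weights of range at most Δ in each level. Carraresi and Gallo state that every stable solution is within Δ of the optimum. It is shown that this fails for every m ≥ 4: the exact worst-case error is mΔ/2, and the exact worst-case ratio is m/2+1.

Their argument is valid for solutions which are oppositely ordered at every cut, and such solutions can be reached by repeated sorting. It is shown that, with three levels and weights of O(n) bits, repeated sorting can keep an error of almost Δ for 2^{Ω(n)} sweeps and then remove almost all of it. Predicting whether it will do so is PSPACE-hard. Exponential running time and PSPACE-hardness also follow for the rearrangement algorithm on three columns, when it is run to a fixed point.

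## TABLE OF CONTENTS

1. Introduction
2. The multilevel assignment model on complete graphs
3. The worst stable solutions
4. A lower bound for the sorting algorithm
5. The network construction

References

## 1. INTRODUCTION

A roster gives each driver one shift per day, and it is judged by the workload of the most heavily loaded driver. A simple way to improve it is to cut it between two days and exchange the remaining work among the drivers. Carraresi and Gallo (1980) call a roster *stable* when no such exchange lowers the largest workload, and their algorithm SSMBA stops at the first stable roster it meets.

Their Theorem 1 concerns the case in which any shift may follow any other. It asserts that every stable roster is within Δ of the optimum, and that the relative error vanishes as the horizon grows. (All references here are to the 1980 report.) We ask how much stability really guarantees, and what can be gained by continuing the exchanges beyond it.

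Later work has mostly concerned approximability. For complete graphs, Hsu (1984) analysed the greedy method, and Coffman and Yannakakis (1984) obtained the ratio 3/2. Dokka, Kouvela and Spieksma (2012) gave an approximation scheme for fixed m. For arbitrary graphs, Dokka and Goerigk (2019) proved a hardness bound linear in m.

Repeated sorting is also used in risk management, as the *rearrangement algorithm* of Puccetti and Rüschendorf (2012). Haus (2015) exhibited fixed points with error of order Δ. He also showed that random restarts do not give an efficient exact method unless NP ⊆ ZPP. Hofert et al. (2015) report that running to a fixed point is slow, and that in their application it brings no more accuracy than stopping when the objective stalls. For a related scheduling problem, Rohwedder, Safari and Vredeveld (2024) found exponentially long sequences of exchanges involving three jobs each. We know of no earlier superpolynomial lower bound for a single run of the rearrangement algorithm.

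In Section 3 the worst-case error of stable solutions on complete graphs is determined for every m. It equals min{m−2, m/2}Δ, so the stated bound holds exactly when m ≤ 3.

The proof of Carraresi and Gallo passes from a stable solution to one which is oppositely ordered at every cut. This step may lower the objective, and that is the gap. In Section 4 we study the algorithm which actually performs the step. With three levels and weights of O(n) bits, it may need exponentially many sweeps. Its final value is PSPACE-hard to predict, even between the two ends of the interval allowed by the bound Δ. The last section constructs the network of sorting gates on which these results rest.

## 2. THE MULTILEVEL ASSIGNMENT MODEL ON COMPLETE GRAPHS

There are m ≥ 2 levels, each containing n nonnegative weights. A *solution* is an n×m matrix whose k-th column is a permutation of level k. The *load* of a row is its sum. The largest load is denoted by z, and the minimum of z over all solutions by z\*. Clearly z\* is at least the average load. Let Δ be the largest difference between two weights of the same level.

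Cut k, for 1 ≤ k < m, divides row i into a *prefix*, with sum $s_i^k$ over the first k columns, and a *suffix*, with sum $v_i^k$.

DEFINITION: A solution is *stable at cut k* if no new pairing of its prefixes with its suffixes lowers z. It is *ordered at cut k* if

$$(s_i^k-s_j^k)(v_i^k-v_j^k)\le 0\quad\text{for all } i,j. \tag{2.1}$$

It is *stable*, or *ordered*, if it is so at every cut.

Inequality (2.1) is condition (3.3) of Carraresi and Gallo. Pairing two lists in opposite order minimizes the largest sum (Lawler, 1976), so ordered solutions are stable.

PROPOSITION 1. Fix a solution and a cut.

(a) If the solution is stable at this cut, there is a prefix sum t such that z−t is a suffix sum and

$$\#\{i:s_i\ge t\}+\#\{i:v_i\ge z-t\}>n. \tag{2.2}$$

(b) If some row of load z has the smallest prefix sum, or the smallest suffix sum, the solution is stable at this cut.

Proof: (a) Pair the prefixes in decreasing order with the suffixes in increasing order. By stability some pair, say the h-th, has sum z. Let t be its prefix sum. The two counts in (2.2) are at least h and n−h+1.

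(b) In the first case, the suffix of that row can only be paired with a prefix at least as heavy as its own. The second case is symmetric. //

The argument of Carraresi and Gallo establishes the following.

PROPOSITION 2. If a solution is ordered, or if it is stable and has only one row of load z, then z − z\* ≤ Δ.

Proof: Let row i have load z. In either case, no row j has both a smaller prefix sum and a smaller suffix sum than row i at the same cut. Suppose that the load of row j is below z−Δ. At the first k with $s_i^k>s_j^k$ the difference is at most Δ. Hence k < m and $v_i^k>v_j^k$, a contradiction. So all loads, and therefore z\*, are at least z−Δ. //

## 3. THE WORST STABLE SOLUTIONS

Two rows of maximum load are enough to destroy this bound. Put

$$e(m)=\min\{m-2,\;m/2\}.$$

THEOREM 1: Every stable solution of MBA on complete graphs with nonnegative weights satisfies

$$z-z^*\le e(m)\,\Delta,\qquad z\le (e(m)+1)\,z^*.$$

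Conversely, for every m ≥ 3 and ε > 0 there is an instance with weights in [0,1], Δ = 1 and z\* ≤ 1+ε which has a stable solution with z = e(m)+1.

Proof: Since z\* ≥ Δ, the second inequality follows from the first. The case Δ = 0 is trivial. Otherwise, subtract from each level its minimum and rescale, so that the weights lie in [0,1] and Δ = 1. Write L = z\*. Then L ≥ 1, and the total weight is at most nL.

*The bound m−2.* Apply (2.2) at cut 1. A suffix of sum at least z−t begins with a weight of at least z−t−(m−2). Thus the weights ≥ t in level 1 and the weights ≥ z−t−(m−2) in level 2 number more than n together. Every solution has a row containing one of each kind, so L ≥ z−(m−2).

*The bound m/2 for m = 2k.* Suppose z > L+k, and apply (2.2) at cut k. Both t and z−t are at most k, so both exceed L. By (2.2) the total weight exceeds nL, a contradiction.

*The bound m/2 for m = 2k−1.* Suppose z > L+k−1/2. In each row let λ be the sum of the first k−1 entries, μ the middle entry, and ρ the sum of the last k−1 entries. Proposition 1(a), at cuts k−1 and k, gives numbers t, t′ for which the four inequalities

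$$\lambda\ge t,\qquad \mu+\rho\ge z-t,\qquad \rho\ge t',\qquad \lambda+\mu\ge z-t'$$

are satisfied more than 2n times in total over the rows. Here t, t′ ≤ k−1 and z−t, z−t′ ≤ k. Consequently

$$t,\,t'>L-\tfrac12\ge \tfrac L2,\qquad z-t,\;z-t'>L .$$

Moreover L < t+1/2 ≤ k−1/2, so z > 2L.

We claim that a row satisfying h of the four inequalities has load at least hL/2.

- For h ≤ 1 this is immediate.
- For h = 2, either the second or the fourth inequality holds, or λ+ρ ≥ t+t′. In each case the load exceeds L.
- For h ≥ 3, both inequalities of one cut hold, so the load is at least z > 2L.

Summing over the rows again gives a total weight above nL, a contradiction.

*The examples.* Fix an integer p ≥ 2m. The solution consists of two rows P and Q, together with a *ladder*, which has one row for each x = 0, 1/p, ..., 1. In the table, exponents denote repetition.

| m | P | Q | ladder row |
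|---|---|---|---|
| 3 | (0,1,1) | P | (x, 1−x, 0) |
| 2k ≥ 4 | $(0^{k-1},1^{k+1})$ | P reversed | $(x,\,1-x,\,0^{m-2})$ |
| 2k−1 ≥ 5 | $(0^{k-2},\tfrac12,1^{k})$ | P reversed | $(\tfrac x2,\tfrac{1-x}2,0^{m-4},\tfrac{1-x}2,\tfrac x2)$ |

Rows P and Q have load e(m)+1, and the ladder rows have load 1. Stability follows from Proposition 1(b):

- For m = 3, P has the smallest prefix at both cuts.
- For m = 2k, P has the smallest prefix at cuts 1, ..., k, and Q has suffix 0 at the others.
- For m = 2k−1, P has the smallest prefix at cuts 1, ..., k−1, and Q has the smallest suffix at the others.

To bound z\*, put the 2m entries of P and Q into 2m different rows. Complete these rows with the 2m−2 smallest ladder entries of each level. Their loads are at most 1+4m/p. In the remaining rows, pair the remaining entries of levels 1 and 2 in opposite order. In the third case do the same for levels m−1 and m. These rows have load 1+(2m−2)/p. Hence z\* ≤ 1+4m/p, and p may be taken arbitrarily large. //

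Remark 1 - Asymptotic optimality also fails when n is fixed and z\* grows with m. Take two rows of ones and one row of zeros. At every cut a heavy prefix must meet a heavy suffix, so the solution is stable. It has z = m, whereas z\* = ⌈2m/3⌉. The first phase of SSMBA can produce this solution if its bottleneck subroutine breaks ties unfavourably. It cannot do so if the subroutine sorts, as the one of Carraresi and Gallo does on complete graphs.

Remark 2 - Optimizing over any r cuts simultaneously still leaves an error linear in m, for fixed r. Put h = ⌈m/(r+1)⌉. Take as rows the indicator vectors of all intervals of h consecutive levels, and add enough zero rows to make z\* = 1. Any r cuts leave one of these intervals intact, so z = h cannot be lowered.

## 4. A LOWER BOUND FOR THE SORTING ALGORITHM

Proposition 2 suggests that the second phase of SSMBA should continue until the solution is ordered. This gives the following algorithm, in which ties may be broken arbitrarily.

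```
Procedure SORT
begin  {first phase}
  for k := 1 to m-1 do
    pair the partial rows with level k+1 in opposite order;
  repeat  {second phase; one pass is called a sweep}
    for k := 1 to m-1 do
      if the solution is not ordered at cut k then
        pair its prefixes and suffixes in opposite order
  until a sweep makes no change
end.
```

Every change lowers the sum of the squared loads, and no change raises z. So SORT terminates, and its final value $z_\infty$ lies in [z\*, z\*+Δ].

The first phase already attains this interval, as in the greedy analysis of Hsu (1984). Indeed, the sum of two oppositely ordered vectors of range at most Δ has range at most Δ. The purpose of the second phase is therefore to improve on Δ.

Let Φ be a formula $\exists\xi_1\forall\xi_2\cdots\exists\xi_N\,\psi$ with alternating quantifiers, N odd, and ψ in conjunctive normal form. Deciding the truth of such formulas is PSPACE-complete (Stockmeyer and Meyer, 1973).

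THEOREM 2: Fix 0 < ε < 1/2. From Φ one can construct in polynomial time an instance with three levels, complete graphs, n = O(N+|ψ|) rows, and nonnegative integer weights of O(n) bits, on which SORT behaves as follows for every tie-breaking rule.

(i) It makes more than $2^N$ sweeps. Throughout the first $2^N$ sweeps the solution is stable, z is constant, and z − z\* ≥ (1−ε)Δ.

(ii) If Φ is false, then $z_\infty-z^*\ge(1-\varepsilon)\Delta$. If Φ is true, then $z_\infty-z^*\le\varepsilon\Delta$.

Taking ψ = ξ₁ gives runs of $2^{\Omega(n)}$ sweeps. On these instances SSMBA stops with error almost Δ, while SORT eventually becomes almost optimal.

For a fixed polynomial-time tie-breaking rule, SORT runs in polynomial space. Deciding whether $z_\infty$ is below a given number is thus PSPACE-complete. In contrast, the approximation scheme for fixed m finds a solution within εΔ of z\* in polynomial time. Appending zero levels extends Theorem 2 to every m ≥ 3.

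The proof uses an auxiliary model.

DEFINITION: A *network* consists of *gates* and directed *links*. Each link joins two distinct gates and has one *row* at each of them, its tail row and its head row. Each row e has an integer *base* $b_e$. A link owns two integer items ±γ, with γ > 0, and a gate owns as many integer items as it has rows. A *configuration* distributes the items of each link and of each gate among its rows. Thus row e holds a link item $x_e$ and a gate item $y_e$.

- The *link's view* of row e is $b_e+y_e$. In a *link step*, every link puts its positive item on the row with the smaller view.
- The *gate's view* of row e is $b_e+x_e$. In a *gate step*, every gate orders its items oppositely to its views.

A *sweep* is a link step followed by a gate step.

Given a numbering of the gates, the *standard run* begins with the positive item of each link at the gate with the larger number. It makes one gate step, and then performs sweeps.

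PROPOSITION 3. From Φ one can construct in polynomial time a network with O(N+|ψ|) rows, with integer data of O(N+|ψ|) bits, and a numbering of its gates, with these properties.

(a) The gate T with the largest number has a single row e\*, whose base is 0.

(b) No ties occur in the standard run, and each of its first $2^N$ sweeps changes the configuration.

(c) Row e\* holds a positive link item initially and throughout these sweeps. It eventually receives a negative one if and only if Φ is true.

The proof is given in Section 5.

Proof of Theorem 2: We use a parameter κ. Here κ = 1; the value κ = 2 will serve for Theorem 3.

Let the integer G exceed the absolute value of every base and item. Let $\beta_u$ be 10G times the number of gate u, the numbers starting from 1, and put β = $\beta_T$. Give the links distinct offsets $\alpha_\ell$ from 10β, 20β, .... Set

$$W=2\max_\ell\alpha_\ell,\qquad p=\lceil 4/\varepsilon\rceil,\qquad U=pW.$$

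A configuration is represented by the following matrix.

| row | level 1 | level 2 | level 3 |
|---|---|---|---|
| row e of link ℓ at gate u | $\kappa U+\alpha_\ell+x_e$ | $-\alpha_\ell-\beta_u+b_e$ | $\beta_u+y_e$ |
| ladder row i = 1, ..., p−1 | κU − iW | iW | 0 |
| heavy row | 0 | κU − β | U |

The three levels do not depend on the configuration, and they define the instance. Adding W to level 2 makes all weights nonnegative and affects neither the algorithm nor the errors, so we omit this shift. We identify each row with its entry in level 2.

*Cut 1.* The suffix sums are $-\alpha_\ell+b_e+y_e<0$ for the network rows, iW for the ladder rows, and (κ+1)U−β for the heavy row. Sorting therefore leaves the ladder and heavy rows unchanged. The offsets $\alpha_\ell$ are so far apart that the two rows of each link receive that link's two entries. They receive them in the order opposite to $b_e+y_e$. So sorting at cut 1 is a link step.

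*Cut 2.* The prefix sums are $\kappa U-\beta_u+b_e+x_e$ for the network rows, κU for the ladder rows, and κU−β for the heavy row. The ladder rows keep their zeros. The rows of each gate other than T receive that gate's entries, in the order opposite to $b_e+x_e$.

The two smallest prefix sums are those of the heavy row and of e\*, and the latter is $\kappa U-\beta+x_{e^*}$. If $x_{e^*}>0$, the heavy row keeps U, and sorting at cut 2 is a gate step. If $x_{e^*}<0$, the entry U moves to e\*. Call this event the *alarm*.

*The first phase.* Sorting level 1 against level 2 gives the ladder and heavy rows their displayed entries, and gives each link its own two entries. Within a link, the larger entry goes to the row with the larger $\beta_u$. Sorting level 3 is then a gate step. Hence SORT follows the standard run until the alarm.

As long as $x_{e^*}>0$, the heavy row has the smallest prefix at both cuts. Its load is

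$$z_0=(\kappa+1)U-\beta,$$

and every other load is within 3G of κU. So the solution is stable with z = z₀, and z\* ≥ κU−W.

*After the alarm.* Consider the following redistribution of level 1:

- the heavy row keeps 0;
- row e\* receives the entry of ladder row p−1;
- ladder row i receives the entry of ladder row i−1, for i ≥ 2;
- ladder row 1 receives the entry of e\*.

The suffix of e\* is now less than U, and that of the heavy row is at most κU+G. All the resulting loads are therefore at most

$$z_1=\kappa U+2W.$$

The next sorting at cut 1 does at least as well, so $z_\infty\le z_1$. The same matrix is a feasible solution whether or not the alarm occurs, so z\* ≤ z₁ in both cases.

We have obtained

$$z_0-z^*\ge(p-3)W,\qquad z_1-z^*\le3W,\qquad \kappa pW\le\Delta\le(\kappa p+1)W.$$

By the choice of p,

$$z_0-z^*\ge(1/\kappa-\varepsilon)\Delta,\qquad z_1-z^*\le\varepsilon\Delta. \tag{4.1}$$

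Both assertions now follow from Proposition 3. //

The rearrangement algorithm, RA, sorts each column in turn oppositely to the sum of the others. With three columns, its steps on columns 1 and 3 are those of SORT. We let it cycle through columns 1, 2, 3 until all three are oppositely ordered to the sums of the other two. A cycle counts as a sweep.

THEOREM 3: (a) Theorem 2 holds for RA, started from the solution of the first phase, with (1/2−ε)Δ in place of (1−ε)Δ.

(b) Fix η > 0. For all large n there is an n×3 matrix, with integer entries of O(n) bits, on which RA makes $2^{\Omega(\sqrt n)}$ sweeps with probability at least 1−η when started from independent uniformly random permutations of the columns.

Proof: (a) Take κ = 2. Before the alarm, the sums of columns 1 and 3 are $2U+\alpha_\ell+\beta_u+x_e+y_e$ for the network rows, 2U−iW for the ladder rows, and U for the heavy row. The numbers $\alpha_\ell+\beta_u$ of different rows differ by at least 10G. So these sums are strictly opposite to column 2, and the steps on column 2 change nothing. The preceding proof applies, including (4.1).

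(b) Take an instance from (a) with ψ = ξ₁, n₀ rows, and entries in [0,M), where $n_0=\Theta(\sqrt n)$ and $n_0^2\le\eta n$. Add n−n₀ dummy rows (3M, −6M, M). With probability at least 1−n₀²/n, no starting row contains original entries in both columns 2 and 3.

In that event, the step on column 1 pairs the original entries of columns 1 and 2 in opposite order. These rows then have sum below 2M in columns 1 and 3, while the others have at least 3M. The step on column 2 therefore preserves the pairs. The step on column 3 gives them the original entries of that column, in opposite order.

The result is the solution of the first phase, together with the dummy rows. In each column, the dummy entry and the sum of the other two dummy entries lie at opposite extremes. So the dummy rows never change again, and (a) applies. A constant may be added to column 2 to make it nonnegative. //

Remark 3 - Before the alarm, a step on column 2 is idle, and so is a repetition of the preceding step. The lower bound on the running time in (a) therefore holds for every order of the columns.

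Remark 4 - Large weights are necessary. With integer weights, the squared deviations of the loads from their mean total at most nΔ²/4 after the first phase, and every change lowers this total by at least 2. Also, SSMBA itself makes at most $n^m$ improvements, because it insists on lowering z. We do not settle whether some other method can find an ordered solution in polynomial time.

## 5. THE NETWORK CONSTRUCTION

In this section Proposition 3 is proved. Simulating circuits by local search with rapidly decreasing weights is a known technique; see Schäffer and Yannakakis (1991) and Monien and Tscheuschner (2010). Carrying every signal together with its complement is also standard (Goldschlager, 1977). The particular difficulty here is feedback, since a gate with small items must govern a gate with much larger ones. This is done by the *relay* defined below.

### 5.1 Gates

The gates are arranged in a list, which is unrelated to their numbering. Each gate u has a *scale* $\gamma_u$, and every link leaving u has items $\pm\gamma_u$. The last gate has scale 2. If u immediately precedes v, and v has d rows, set

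$$\gamma_u=8(d+1)\gamma_v. \tag{5.1}$$

No two links will have the same tail and the same head.

A link has *state* 1 if its positive item is on its head row, and state 0 otherwise. A link step gives it state 1 exactly when its view of the tail row exceeds its view of the head row. We describe the views after a gate step, for a gate of scale γ with d rows.

**AND gate.** All its inputs come from earlier gates. The input rows have base 0, and the j-th output row has base (4j+1)γ. The items are −4γ, −8γ, ..., −4dγ. The *value* of the gate is the conjunction of the states of its inputs, or 1 if there are none.

The gate's view of output j is 4jγ or (4j+2)γ. By (5.1), inputs in state 0 lie below all outputs, and inputs in state 1 lie above them. The input views are distinct, because the scales are distinct.

If ν inputs have state 0, output j receives the item −4(ν+j)γ. Its link's view is then γ−4νγ. This is exactly γ if the value is 1, and at most −3γ otherwise. The link's view of an input row has absolute value at most 4dγ, which is less than the scale of that link's tail.

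**Relay.** It has items 1, −1, −4γ, and three rows:

- a *power* input from an earlier AND gate g, with base $\gamma_g$;
- a *control* input from a later gate c, with base 0;
- an output, with base 2γ.

Its *value* is the state of the power link. The gate's view of the power row is 0 or $2\gamma_g$, that of the control row is $\pm\gamma_c$, and that of the output row is γ or 3γ. Since $\gamma_c<\gamma$ and $2\gamma_g>3\gamma$, the links' views are as follows.

| power state | control state | power row | control row | output row |
|---|---|---|---|---|
| 0 | 1 | $\gamma_g+1$ | −1 | −2γ |
| 0 | 0 | $\gamma_g-1$ | 1 | −2γ |
| 1 | either | $\gamma_g-4\gamma$ | 1 | 2γ−1 |

If g has value 0, the power link's view of its tail row is at most $-3\gamma_g$, so its next state is 0. If g has value 1, that view is exactly $\gamma_g$. The next state is then 0 in the first line of the table, and 1 in the other two.

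**Mirror gates.** Negating the bases and items of a gate gives its *mirror*. It obeys the same rules with all link states and values complemented. The mirror of an AND gate is an OR gate. A mirror relay takes its power from an OR gate.

For every gate u, the links' views of its output rows are at least $\gamma_u$ if its value is 1, and at most $-\gamma_u$ if its value is 0. Except on power links, the view of the head row lies strictly between these bounds. Hence every other link copies the value of its tail gate at the next link step. No ties occur.

Write u(t) for the value of gate u after t sweeps. An AND or OR gate applies its operation to the values of its predecessors with a delay of one sweep. A relay R satisfies, for t ≥ 1,

$$R(t+1)=g(t)\wedge\bigl(R(t)\vee\neg c(t-1)\bigr). \tag{5.2}$$

### 5.2 Programs

A *program* has Boolean variables $\sigma_0,\dots,\sigma_q$. For each i ≥ 1 it has two formulas $P_i$ and $C_i$ in disjunctive normal form, without repeated literals in a term. The formula $P_i$ involves only $\sigma_0,\dots,\sigma_{i-1}$, and each of its terms contains an unnegated variable. The formula $C_i$ is unrestricted.

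Initially σ₀ = 1 and the other variables are 0. The variable σ₀ never changes. At each step the others are updated simultaneously by

$$\sigma_i\leftarrow P_i(\sigma)\wedge\bigl(\sigma_i\vee C_i(\sigma)\bigr). \tag{5.3}$$

We build a network which simulates a given program. Each gate u listed below is followed immediately by a *twin* ū of the mirror type, and the twin of ū is u. Each link u→v has a twin link ū→v̄. The list is as follows.

1. A chain of AND gates $h_0\to h_1\to\dots\to h_{5q}\to r_0$, where h₀ has no input. Put $R_0=h_{5q}$.
2. For i = 1, ..., q in turn: an AND gate for each term of $P_i$; an OR gate of these; an AND gate $g_i$ whose only input is that OR gate; a relay $R_i$ powered by $g_i$; and an AND gate $r_i$ whose only input is $R_i$.
3. For each i: an AND gate for each term of $C_i$, and an OR gate $c_i$ of these. The control input of $R_i$ comes from $\bar c_i$.

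A term gate reads the literal $\sigma_j$ from $r_j$, and the literal $\neg\sigma_j$ from $\bar r_j$. The constant formula 1 is a single empty term.

The list ends with two gates without twins: an OR gate Y with inputs $\bar r_0$ and $\bar r_q$, and an AND gate T with the single input Y and no output.

Number the gates so that the numbers decrease along $h_0,\dots,h_{5q},r_0$, increase along $\bar h_0,\dots,\bar h_{5q},\bar r_0,Y,T$, and are largest at T. In the standard run, the links of the first chain start in state 0 and those of the second in state 1. Thus $R_0(t)=1$ exactly for t ≥ 5q, and $\bar R_0$ is always its complement.

PROPOSITION 4. For s ≥ 0 and 5(q+s) ≤ t ≤ 5(q+s)+4, the value $R_i(t)$ equals $\sigma_i$ after s steps of the program, and $\bar R_i(t)$ is its complement.

Proof: The values of the gates $R_j$, $\bar R_j$ at time t determine the gates $r_j$, $\bar r_j$ at time t+1. They determine the term gates at t+2, the gates combining the terms at t+3, and the power gates at t+4.

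Suppose that $R_j(t)=0$ and $\bar R_j(t)=1$ for all j < i. Every term of $P_i$ has an unnegated variable, so (5.2) and its mirror give $R_i(t+5)=0$ and $\bar R_i(t+5)=1$. By induction on i ≥ 1, we get $R_i(t)=0$ and $\bar R_i(t)=1$ for 5i ≤ t ≤ 5q+4, whatever the initial states of the other links. This proves the case s = 0.

If all pairs $R_j,\bar R_j$ are complementary at time t, then (5.2) gives

$$R_i(t+5)=P_i(R(t))\wedge\bigl(R_i(t+4)\vee C_i(R(t))\bigr),$$

and $\bar R_i$ satisfies the complementary equation. For fixed P and C, the map y ↦ P∧(y∨C) is idempotent. So a block of five times with constant values is followed by another such block, and the two are related by (5.3). //

Consider now the link into T. It starts in state 1, and Y(0) = 1. The gate $\bar r_0$ has value 1 up to time 5q. From time 5q+1 on, $\bar r_q$ reports the complement of $\sigma_q$. Hence this link stays in state 1 until the simulated program sets $\sigma_q=1$. If that happens, it passes to state 0 three sweeps later.

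### 5.3 Evaluation of Φ

Define

$$V_{N+1}=\neg\psi,\qquad V_j(\xi_1,\dots,\xi_{j-1})=\exists\xi_j\,\neg V_{j+1}(\xi_1,\dots,\xi_j).$$

Since N is odd, V₁ is the truth value of Φ. We implement the usual recursive evaluation. At depth j, the variable $A_j$ marks an active call, $B_j$ the end of its first subcall, and $D_j$ its completion. The variable $X_j$ holds $\xi_j$, and $E_j$ holds the result.

The variables are ordered as

$$A_1,B_1,X_1,D_1,E_1,\;A_2,\dots,E_N,\;A_{N+1},D_{N+1},E_{N+1},\;F,$$

with $A_1=\sigma_0$ and $F=\sigma_q$. Their formulas, for 1 ≤ j ≤ N, are these.

| variable | P | C |
|---|---|---|
| $B_j$ | $A_j$ | $D_{j+1}$ |
| $X_j$ | $A_j$ | $B_j\wedge\neg D_{j+1}$ |
| $D_j$ | $A_j$ | $X_j\wedge D_{j+1}$ |
| $E_j$ | $A_j$ | $D_{j+1}\wedge\neg E_{j+1}$ |
| $A_{j+1}$ | $(A_j\wedge\neg B_j)\vee(A_j\wedge X_j)$ | 1 |
| $D_{N+1}$ | $A_{N+1}$ | 1 |
| $E_{N+1}$ | $A_{N+1}$ | $\neg\psi(X_1,\dots,X_N)$ |
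| F | $D_1\wedge E_1$ | 1 |

Put $\tau_{N+1}=1$ and $\tau_j=2\tau_{j+1}+7$.

PROPOSITION 5. Suppose that $A_j$ is 0 at steps s−2 and s−1, and 1 at step s. As long as $A_j$ remains 1 and $(X_1,\dots,X_{j-1})$ keeps the value ξ which it has at step s, the following holds: $D_j$ first becomes 1 at step $s+\tau_j$, and from then on $E_j=V_j(\xi)$.

Proof: We use downward induction on j. The case j = N+1 is immediate.

Let j ≤ N. At steps s−1 and s the variables $B_j,X_j,D_j,E_j,A_{j+1}$ are all 0. Hence $D_{j+1}$ is 0 at steps s and s+1. The variable $A_{j+1}$ rises at step s+1, and $B_j,X_j,D_j,E_j$ stay 0 until $D_{j+1}$ rises. By induction this happens at step $s'=s+1+\tau_{j+1}$, with $E_{j+1}=V_{j+1}(\xi,0)$. The next steps are:

- at s′+1, $B_j$ rises and $E_j$ takes the value $\neg V_{j+1}(\xi,0)$;
- at s′+2, $A_{j+1}$ falls;
- at s′+3, $D_{j+1}$ and $E_{j+1}$ are reset to 0 together;
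- at s′+4, $X_j$ rises;
- at s′+5, $A_{j+1}$ rises again.

The induction hypothesis applies a second time. At step $s'+5+\tau_{j+1}$, the variable $D_{j+1}$ rises with $E_{j+1}=V_{j+1}(\xi,1)$. One step later, that is at step $s+\tau_j$, the variable $D_j$ rises and

$$E_j=\neg V_{j+1}(\xi,0)\vee\neg V_{j+1}(\xi,1)=V_j(\xi).$$

Thereafter $X_j$ and $A_{j+1}$ stay 1, so these values persist. //

Proof of Proposition 3: The initial state of the program is what results if all variables are 0 at negative steps and A₁ rises at step 0. So Proposition 5 applies with j = 1 and s = 0. The variable D₁ first rises at step $\tau_1>2^N$. The variable F rises at step τ₁+1 if Φ is true, and never otherwise.

By Proposition 4, the network changes at some sweep later than $2^N$. A sweep without change would fix the configuration forever, so every earlier sweep changes it too. This gives (b), and the observation following Proposition 4 gives (c). Property (a) holds by construction.

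The program has size O(N+|ψ|), and so does the network. By (5.1), each gate with d rows adds O(1+log(d+1)) bits to the largest scale. All data therefore have O(N+|ψ|) bits. //
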